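# A Linear Scan, Not a Binary Search, Maximizes Average Accuracy under the Blind Comparisons of the BOS Ordinal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Binary Ordinal Search (BOS) model of Biernacki and Jacques treats an ordinal response as the output $X$ of a search for a true category $\mu$ among $m$. Each comparison is perfect with probability $\pi$, is blind otherwise, and cannot be undone. Binary search was chosen because it makes the fewest comparisons. We keep this error mechanism, with $0<\pi<1$, and ask which search is actually the most accurate. When accuracy is the probability that $X=\mu$, averaged over $\mu$, we find all optimal searches for every $m$. They do not depend on $\pi$, and they scan the scale from its ends, at most two categories at a time. Their accuracy tends to $c=\pi/(2-\pi)$ as $m$ grows, and an explicit randomized scan achieves at least $c$ for every $\mu$ and $m$. Bisection is within a factor 2 of the worst possible search, and its accuracy tends to zero, as does that of BOS. If at most $m^\alpha$ comparisons are allowed, with $\alpha>0$ and $1/\alpha$ not an integer, the best accuracy tends to $c^{\lceil 1/\alpha\rceil}$. For the average loss $|X-\mu|^\gamma$, plain sequential search is optimal up to an additive $(1-\pi)/\pi$ when $0<\gamma\le1$. For each $\gamma>1$, bisection beats it when $\pi$ is close to 1 and $m$ is large.

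**Keywords.** Ordinal data, BOS model, unreliable comparisons, optimal search trees, jump search.

## 1 Introduction

A distribution for ordinal data can be obtained by describing how a respondent arrives at an answer. In the BOS model of Biernacki and Jacques [3], the respondent looks for a true category by repeatedly splitting an interval of categories. Some comparisons are blind and retain a random part of the interval. The resulting distribution has a position parameter and a precision parameter, and it is used for clustering, co-clustering and classification [3, 10, 15].

The choice of the search algorithm in [3] rests on an optimality argument. Every comparison is an opportunity for error, and binary search offers the fewest such opportunities. The argument is convincing when all comparisons are equally risky. In the BOS mechanism they are not, because a blind comparison retains each part with probability proportional to its size. A blind comparison in the middle of a long interval is wrong about half of the time, whereas near an end it is rarely wrong. This raises a question which, to our knowledge, has not been studied: under this error mechanism, which search is the most accurate?

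Earlier work on searching falls into three groups: 1. optimal trees with reliable comparisons, 2. algorithms which correct unreliable comparisons, 3. classical algorithms run with uncorrected errors. The first group is surveyed by Knuth [12]. Its closest member is the problem of Baer [2], in which a search survives each comparison with a fixed probability, so that success depends on depth alone. Caracci, Dürr and Verschae [6] maximize the worst-case probability of success under a budget of reliable comparisons. In the second group [5, 8, 9, 13], comparisons may be repeated and discarded regions revisited, and logarithmically many comparisons give high accuracy. Kaspi, Shayevitz and Javidi [11] and Chiu and Javidi [7] let the noise depend on the size of the region queried, but they also allow errors to be corrected. In the third group, Alonso et al. [1] analyze Quicksort with a constant error probability. None of these settings combines irrevocable decisions with an error probability that depends on the split.

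We show that this combination reverses the usual ranking of search algorithms. The searches most likely to return a uniformly drawn category are linear scans, which we determine exactly. Bisection is, up to a factor 2, the least likely to return it. Between these extremes, the limiting optimal accuracy is a step function of the exponent of the number of comparisons allowed. Sequential search also remains asymptotically optimal for mean absolute error. Several tools are classical: tree rotations [12], multilevel jump search [16], and the binomial count of the egg-dropping problem [4]. Our results concern the accuracy of the generating process and do not bear on how well BOS fits a given data set.

Section 2 defines the searches and describes the best and the worst ones. Section 3 treats limited numbers of comparisons, distance criteria, and the distribution generated by sequential search. Section 4 gives numerical values, and Section 5 lists what remains open. Formal statements and proofs are collected in Appendix A.

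## 2 Search algorithms under blind comparisons

Section 2.1 recalls the error mechanism of [3]. Section 2.2 frees the choice of break points, and Section 2.3 presents the extremal searches. Unless stated otherwise, $m\ge2$ and $\pi\in(0,1)$ is fixed. We write
$$r=1-\pi,\qquad c=\frac{\pi}{2-\pi}=\frac{\pi}{1+r},\qquad w(t)=\pi+rt .$$

### 2.1 The error mechanism

The true category is $\mu\in\{1,\dots,m\}$, and the search starts from the whole scale. While the current interval $e$ contains $|e|\ge2$ categories, a comparison is made in three steps.

**Step 1 (break point).** A category $y\in e$ is chosen. It divides $e$ into at most three nonempty *parts*: the categories below $y$, the singleton $\{y\}$, and the categories above $y$.

**Step 2 (type of comparison).** Independently of the past, the comparison is perfect with probability $\pi$ and blind with probability $r$.

**Step 3 (new interval).** A perfect comparison retains the part containing $\mu$, or the part nearest to $\mu$ if $\mu\notin e$. A blind comparison retains the part $e'$ with probability $|e'|/|e|$.

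The last remaining category is the output $X$, and $N$ denotes the number of comparisons made.

For fixed break points, the proportional rule of Step 3 is the only blind rule that makes $X$ uniform at $\pi=0$. Indeed, uniformity requires each interval $e$ of the search to be reached with probability $|e|/m$.

### 2.2 Searches and their accuracy

A *deterministic search* $T$ assigns a break point to every interval that it can reach, so it is a binary search tree. A *search* $S$ is a random choice of such a tree, independent of $\mu$ and of the comparisons, and possibly depending on $\pi$. This covers any rule that draws each break point given the previous break points and retained intervals, since all draws can be made in advance. Four examples will be used.

- *Bisection* breaks at the middle category, or at the lower one if there are two.
- The *BOS search* of [3] draws the break point uniformly in the current interval.
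- *Sequential search* breaks at the lowest remaining category.
- The *scan by twos* uses in turn the break points $2,4,\dots,m-1$ if $m$ is odd, and $1,3,\dots,m-1$ if $m$ is even.

Let $\mathrm p_S(x;\mu,\pi)$ be the distribution of $X$. The *accuracy* and the *worst-case accuracy* of $S$ are
$$A(S)=\frac1m\sum_{\mu=1}^m \mathrm p_S(\mu;\mu,\pi),\qquad A_{\min}(S)=\min_\mu \mathrm p_S(\mu;\mu,\pi).$$

A part of relative size $t$ that contains $\mu$ is retained with probability $w(t)$. Let $m=n_0>n_1>\dots>n_D=1$ be the sizes of the successive intervals of $T$ containing $\mu$. We call $D$ the *depth* of $\mu$ and $t_i=n_i/n_{i-1}$ its *ratios*. Then
$$\mathrm p_T(\mu;\mu,\pi)=\prod_{i=1}^{D}w(t_i).\tag{1}$$

### 2.3 The best and the worst searches

**Best searches.** The scan by twos maximizes $A$ for every $m$ and $\pi$. More generally, a deterministic search is optimal if and only if it breaks every odd-sized interval at the second category from an end, and every even-sized interval at an end. The one exception is that any break point may be used in an interval of size four (Proposition A.2). In particular, bisection is optimal only for $m\le4$, and the BOS search only for $m=2$. The optimal accuracy lies between $c$ and $c+3/m$.

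**Worst searches.** Put $\kappa=\log_2(1+\pi)<1$. Every search has accuracy at least $m^{\kappa-1}$, and bisection has accuracy less than $2m^{\kappa-1}$ (Proposition A.3). Thus bisection is never twice as accurate as the worst search.

**Worst-case accuracy.** A scan favors the categories that it visits first, but randomization compensates for this. Start a sequential search from an end chosen by a fair coin. After a comparison in an interval of size $n$, choose the end afresh with probability $\pi/(n-1+\pi)$. This search finds every category with probability at least $c$ (Proposition A.4 with $j=1$). Since $A_{\min}\le A\le c+3/m$, the constant $c$ is the largest accuracy that can be guaranteed on all scales.

## 3 Comparison budgets and distance criteria

An optimal search can need $\lfloor m/2\rfloor$ comparisons, and the criterion $A$ gives no credit for a near miss. This section addresses both points.

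### 3.1 Limiting the number of comparisons

We use a randomized form of multilevel jump search [16]. Fix an integer $\beta\ge2$. The search $J_j$ applies to intervals of size at most $\beta^j$, and $J_0$ is the trivial search on one category. For $j\ge1$, put $s=\beta^{j-1}$ and choose a *current end* by a fair coin. With $n$ the size of the current interval, proceed as follows.

**Step 1.** If $n\le s$, finish with $J_{j-1}$. Otherwise, break at the $s$th category from the current end.

**Step 2.** If the break point is retained, stop. If the $s-1$ categories before it are retained, finish with $J_{j-1}$.

**Step 3.** If the other $n-s$ categories are retained, choose the current end afresh by a fair coin with probability $\pi s/(n-rs)$, and keep it otherwise. Return to Step 1.

**Achievable accuracy.** With $\beta=\lceil m^{1/j}\rceil$, this search makes at most $jm^{1/j}$ comparisons and finds every category with probability at least $c^j$ (Proposition A.4).

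**Optimal trade-off.** Let $A_m(k)$ be the largest accuracy of a search that never makes more than $k$ comparisons. If $\alpha>0$ and $1/\alpha$ is not an integer, then
$$\lim_{m\to\infty}A_m(\lfloor m^\alpha\rfloor)=\left(\frac{\pi}{2-\pi}\right)^{\lceil1/\alpha\rceil}.$$
So $m^{0.99}$ comparisons are asymptotically worth no more than $m^{0.51}$. For smaller budgets, with $k/\ln m\to\infty$ and $k=m^{o(1)}$,
$$\ln A_m(k)\sim \frac{\ln m}{\ln(k/\ln m)}\,\ln c .$$
Both statements also hold for the worst-case accuracy. Moreover, any search making $m^{o(1)}$ comparisons on average, such as the BOS search, has accuracy tending to zero (Propositions A.5 and A.6).

### 3.2 Distance to the true category

For a loss $\ell:\{0,1,2,\dots\}\to[0,\infty)$ with $\ell(0)=0$, define the risk
$$R_\ell(S)=\frac1m\sum_{\mu=1}^m\sum_{x=1}^m \ell(|x-\mu|)\,\mathrm p_S(x;\mu,\pi).$$
Here $|x-\mu|$ is a difference of ranks, so only the order of the categories is used.

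**Losses growing at most linearly.** Suppose that $\ell$ is nondecreasing and that $\ell(d)/d$ is nonincreasing. This includes all nondecreasing concave losses. For every $m$, the risk of sequential search then exceeds the optimal risk by at most $\ell(1)r/\pi$ (Proposition A.7). For absolute error, the optimal risk is asymptotic to $mr/(4+2r)$, and the risk of bisection is asymptotically $2-\pi$ times as large (Proposition A.8).

**Faster growing losses.** Among the losses $d^\gamma$, the restriction $\gamma\le1$ is sharp. For each $\gamma>1$ and all $\pi$ close enough to 1, bisection improves on sequential search by an amount of order $m^\gamma$ (Proposition A.8).

### 3.3 The distribution generated by sequential search

Sequential search gives a distribution in closed form:
$$\mathrm p_{\rm seq}(x;\mu,\pi)=\eta_x\prod_{i<x}(1-\eta_i),\qquad \eta_x=\pi\,\mathbb I(x\ge\mu)+\frac{1-\pi}{m-x+1}.\tag{2}$$
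It is a sequential model in the sense of Tutz [17], whose hazard interpolates between those of the Dirac and uniform distributions. It is unimodal at $\mu$ and identifiable, and its log-likelihood is concave in $\pi$. Its accuracy is within $3/m$ of the optimum (Proposition A.9).

As is usual for sequential models [14], (2) is not invariant under reversal of the scale. Averaging it with its mirror image restores this invariance and preserves accuracy, risk and unimodality, at the cost of the product form.

## 4 Numerical illustration

Table 1 evaluates the recursion (3) of Appendix A for $\pi=1/2$, where $c=1/3$.

| $m$ | 3 | 5 | 7 | 15 | 31 | 127 | 1023 |
|---|---|---|---|---|---|---|---|
| Scan by twos (optimal) | .667 | .560 | .506 | .423 | .380 | .346 | .335 |
| Sequential search | .639 | .534 | .484 | .409 | .372 | .343 | .335 |
| Bisection | .667 | .540 | .490 | .371 | .283 | .164 | .071 |
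| Lower bound $m^{\kappa-1}$ | .634 | .513 | .446 | .325 | .240 | .134 | .056 |

Table 1: Accuracy of three searches for $\pi=1/2$, and the lower bound valid for all searches.

On short scales the differences are small, and plain sequential search is slightly less accurate than bisection. The scan by twos already beats bisection with five categories, and it is more than twice as accurate with 127.

## 5 Concluding remarks

Under the blind comparisons of the BOS model, making few comparisons and finding the true category are conflicting goals. A linear scan keeps an accuracy of at least $\pi/(2-\pi)$ on scales of any length, whereas searches with logarithmically many comparisons lose all accuracy as the scale grows.

Some cases remain open. For finite $m$, we have determined the optimal worst-case accuracy only within $3/m$, and the smallest accuracy only within a factor 2. We have no sharp result for budgets of order $\ln m$, or for budgets $Cm^{1/j}$ with $C<j$. We have not found the optimal search for squared error. Finally, whether (2) is a better mixture component than BOS for real data is an empirical question that we have not examined.

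## APPENDIX A. Optimality properties: statements and proofs

Accuracy and risk are linear in the distribution of the tree. It is therefore enough to prove bounds on them for deterministic searches.

For a deterministic search $T$ on $n$ categories, put $H(T)=nA(T)$. Thus $H=1$ for a single category, and we set $H=0$ for the empty interval. Suppose that the first break point leaves $a$ categories on its left and $b$ on its right, searched by $T^-$ and $T^+$. Then $a+b+1=n$, and (1) gives
$$H(T)=w(a/n)H(T^-)+w(1/n)+w(b/n)H(T^+).\tag{3}$$
By induction, $H(T)\ge 2\pi+r>1$ when $n\ge2$, since there are at least two parts. We also use the identity
$$w(s)w(t)=w(st)-\pi r(1-s)(1-t).\tag{4}$$

**Lemma A.1** *(Exchanging two break points.) Let an interval of size $n$ consist, in this order, of $E_1,\{y\},E_2,\{y'\},E_3$, where the $E_i$ have sizes $a,b,d\ge0$. Fix deterministic searches on the $E_i$, with values $H_1,H_2,H_3$. Let $T$ break at $y'$ and then break the left part at $y$. Let $T'$ break at $y$ and then break the right part at $y'$. Breaking a singleton is understood to do nothing. Then*
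$$H(T')-H(T)=\pi r\,\frac{(a+1)(d+1)}{n}\,\big[\Phi(a,H_1)-\Phi(d,H_3)\big],$$
*where*
$$\Phi(i,H)=\frac{(b+1)H+i+b+(i+1)H_2}{(i+1)(i+b+1)}.$$
*Moreover,*
$$\Phi(0,0)-\Phi(1,1)=\frac{H_2-1}{(b+1)(b+2)},\qquad\text{and}\qquad \Phi(d,H_3)<\Phi(1,1)\ \text{ if } d\ge2.\tag{5}$$

**Proof** Put $M=w(a/n)H_1+w(b/n)H_2+w(d/n)H_3+2w(1/n)$. Applying (3) twice and then (4),
$$H(T)=M-\pi r\,\frac{d+1}{n}\cdot\frac{(b+1)H_1+(a+b)+(a+1)H_2}{a+b+1}.$$
The subtracted term equals $\pi r(a+1)(d+1)\Phi(a,H_1)/n$. The symmetric formula holds for $T'$, which proves the first assertion.

The identity in (5) follows from
$$\Phi(0,0)=\frac{b+H_2}{b+1},\qquad \Phi(1,1)=\frac{b+1+H_2}{b+2}.$$
For $d\ge2$, the bound $H_3\le d$ gives
$$\Phi(d,H_3)\le\frac{(b+2)\,\Phi(1,1)+(d-1)\frac1{d+1}}{(b+2)+(d-1)}.$$
This is a mean, with positive weights, of $\Phi(1,1)\ge1/2$ and $1/(d+1)\le1/3$. It is thus less than $\Phi(1,1)$. ∎

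**Proposition A.2** *(Best searches.) In an interval of size $n\ge2$, call a break point good if $n$ is odd and it is second from an end, if $n$ is even and it is an end, or if $n=4$. A search maximizes $A$ if and only if, almost surely, all its break points are good. The maximum is $h_m/m$, where*
$$h_m=1+c(m+2)-3c\prod_{i=1}^{(m-1)/2}\Big(1-\frac{2r}{2i+1}\Big)\quad(m\text{ odd}),$$
$$h_m=w(1/m)+(1-r/m)\,h_{m-1}\quad(m\text{ even}).$$
*In particular, $A(S)\le c+3/m$ for every search $S$.*

**Proof** By (3), a tree is optimal if and only if both subtrees are optimal and its first split $\{a,b\}$ is optimal given optimal subtrees. We show by induction on $n$ that the optimal splits are exactly the good ones. The case $n=2$ is trivial, so let $n\ge3$.

Suppose that an optimal tree $T$ leaves at least two categories on each side of its first break point. By induction, we may take its left subtree to break at its first category if its size is even, and at its second if its size is odd. Then $T$ has the form of Lemma A.1 with $a\in\{0,1\}$, $b\ge1$ and $d\ge2$. Since $H_2\ge1$, (5) gives
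$$\Phi(a,H_1)\ge\Phi(1,1)>\Phi(d,H_3).$$
Hence $H(T')>H(T)$, a contradiction. Only the splits $\{0,n-1\}$ and $\{1,n-2\}$ remain.

*Odd $n$.* Apply the lemma with $a=b=0$, $d=n-2$ and an optimal search on $E_3$. Then $T$ is a best tree with split $\{1,n-2\}$. As $n-1$ is even, the induction hypothesis shows that $T'$ is a best tree with split $\{0,n-1\}$. Here $\Phi(0,0)=0<\Phi(d,H_3)$, so $T$ is strictly better.

*Even $n$.* Apply the lemma with $a=0$, $b=n-3$, $d=1$ and an optimal search on $E_2$. By induction, $T$ and $T'$ are again best trees with splits $\{1,n-2\}$ and $\{0,n-1\}$ respectively. By (5), $H(T')-H(T)$ has the sign of $H_2-1$. This is zero for $n=4$ and positive for $n\ge6$, which completes the induction.

For odd $m\ge3$, (3) now gives
$$h_m-1=2\pi+(1-2r/m)(h_{m-2}-1).$$
Since $\pi=c(1+r)$, the sequence $1+c(m+2)$ satisfies this recursion. The stated formula follows from $h_1=1$. The formula for even $m$ is (3), and it gives
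$$h_m-1\le\pi+(1-r/m)\,c(m+1)\le c(m+2).$$
In both cases $h_m\le cm+3$. ∎

**Proposition A.3** *(Bisection is nearly the worst search.) With $\kappa=\log_2(1+\pi)$, every search satisfies $A\ge m^{\kappa-1}$, and bisection satisfies $A<2m^{\kappa-1}$.*

**Proof** Let $f(t)=w(t)t^\kappa$. We first show that
$$f(t)+f(1-t)\ge1\qquad(0\le t\le1).\tag{6}$$
The binomial series with exponents $\kappa$ and $\kappa+1$ converge absolutely on $[-1,1]$. We have $2\pi+r=2^\kappa$, and for $i\ge1$,
$$\binom{\kappa}{2i}<0,\qquad \binom{\kappa+1}{2i}=\binom{\kappa}{2i}\frac{\kappa+1}{\kappa+1-2i}.$$
Therefore, for $|x|\le1$,
$$f\Big(\frac{1+x}2\Big)+f\Big(\frac{1-x}2\Big)=1+\sum_{i\ge1}u_ix^{2i},\qquad u_i=2^{-\kappa}\left|\binom{\kappa}{2i}\right|\Big(\frac{r(\kappa+1)}{2i-1-\kappa}-2\pi\Big).$$
Taking $x=1$ shows that $\sum u_i=0$. The last factor of $u_i$ decreases in $i$ and is eventually negative. So there is $i_0\ge1$ with $u_i\ge0$ for $i\le i_0$ and $u_i<0$ for $i>i_0$. It follows that $\sum u_ix^{2i}\ge x^{2i_0}\sum u_i=0$, which proves (6).

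By (4), $f(st)\ge f(s)f(t)$ on $[0,1]^2$. Let $t_1+t_2+t_3=1$ with $t_i\ge0$ and $t_1<1$, and put $s=t_2/(1-t_1)$. Using (6) twice,
$$f(t_1)+f(t_2)+f(t_3)\ge f(t_1)+f(1-t_1)\big[f(s)+f(1-s)\big]\ge1.$$
Induction in (3) gives $H(T)\ge n^\kappa\big[f(a/n)+f(1/n)+f(b/n)\big]\ge n^\kappa$.

For bisection we prove $H\le2n^\kappa-1$, which holds for $n=1$. For $n\ge2$, both sides of the break point have size at most $n/2$. By induction their values are at most $M=2(n/2)^\kappa-1$, and $M\ge1$. Then (3) gives
$$H\le\pi+\frac rn+\Big(2\pi+r\,\frac{n-1}n\Big)M\le\pi+(1+\pi)M=2n^\kappa-1.\qquad∎$$

**Proposition A.4** *(A guarantee for every category.) On at most $\beta^j$ categories, the search $J_j$ makes at most $j(\beta-1)$ comparisons and satisfies $A_{\min}(J_j)\ge c^j$.*

**Proof** We use induction on $j$, the case $j=0$ being trivial. At most $\beta-1$ comparisons are made before $J_{j-1}$ is called, which proves the first assertion.

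Suppose that the search is at Step 1 of Section 3.1, in an interval of size $n$ in which $\mu$ is the $x$th category from the current end. Let $F_n(x)$ be the probability that it returns $\mu$. We show by induction on $n$ that
$$F_n(x)\ge c^j\Big(1+r\,\frac{n+1-2x}{n}\Big).\tag{7}$$
Changing the end replaces $x$ by $n+1-x$. So the right-hand side averages to $c^j$ when the end is chosen by a fair coin, and (7) implies the proposition.

The right-hand side is at most $c^j(1+r)=\pi c^{j-1}$. If $n\le s$, then (7) follows from the guarantee for $J_{j-1}$. If $n>s$ and $x\le s$, the part containing $\mu$ is retained with probability at least $\pi$, and (7) follows in the same way.

Now let $x>s$, and put $n'=n-s$ and $x'=x-s$. The part containing $\mu$ is retained with probability $(n-rs)/n$. The end is then not redrawn with probability $n'/(n-rs)$. The induction hypothesis gives
$$F_n(x)\ge\frac{n-rs}{n}\,c^j\Big(1+\frac{n'}{n-rs}\cdot r\,\frac{n'+1-2x'}{n'}\Big)=c^j\Big(1+r\,\frac{n'+1-2x'-s}{n}\Big).$$
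This is (7), because $n'+1-2x'-s=n+1-2x$. ∎

**Proposition A.5** *(Upper bound under a budget.) Let $0<\varepsilon<1/3$, and put*
$$c_\varepsilon=\frac{\pi+r\varepsilon}{1+r-2r\varepsilon},\qquad\theta=\frac{r(1-\varepsilon)}{\ln(1/\varepsilon)},\qquad B_i(k)=\sum_{l=0}^i2^l\binom kl .$$
*For every search and all integers $j\ge1$ and $k\ge0$,*
$$\frac1m\sum_{\mu=1}^m\mathrm P_\mu(X=\mu,\ N\le k)\le c_\varepsilon^{\,j}+\Big(\frac{B_{j-1}(k)}m\Big)^{\theta}.$$

**Proof** Fix a deterministic search. The left-hand side is $1/m$ times the sum of (1) over the categories of depth at most $k$. Call a ratio, or the corresponding part, *small* if the ratio is at most $\varepsilon$. An interval has at most two small parts, since $3\varepsilon<1$.

*Categories with at least $j$ small ratios.* We show, by induction on the size of the interval and for all $j\ge0$, that these categories contribute at most $c_\varepsilon^{\,j}$ to the accuracy. This is clear if $j=0$ or if the interval is a singleton.

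Otherwise, let $u\le2\varepsilon$ be the total relative size of the small parts at the first comparison. Every other part has relative size at most $1-u$, and $w(1-u)=1-ru$. The contribution is therefore at most
$$u(\pi+r\varepsilon)\,c_\varepsilon^{\,j-1}+(1-u)(1-ru)\,c_\varepsilon^{\,j}.$$
This is at most $c_\varepsilon^{\,j}$, because $(1-u)(1-ru)\le1-u(1+r-2r\varepsilon)$.

*The other categories.* Let $Q(\mu)$ be the product of the ratios of $\mu$ that are not small. We claim that the sum of $Q(\mu)$, over the categories with depth at most $k$ and at most $i$ small ratios, is at most $B_i(k)$. This is clear for a singleton or for $k=0$.

Otherwise, split the sum according to the first comparison. The parts that are not small have total relative size at most 1, and each of the at most two small parts has weight 1. By induction on $k$, with $B_{-1}=0$, the sum is at most
$$B_i(k-1)+2B_{i-1}(k-1)=B_i(k).$$

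For $\varepsilon\le t\le1$, convexity gives $\ln(1/t)\le(1-t)\ln(1/\varepsilon)/(1-\varepsilon)$. Hence
$$w(t)\le e^{-r(1-t)}\le t^\theta.$$
By (1), $\mathrm p_T(\mu;\mu,\pi)\le Q(\mu)^\theta$. Since $0<\theta<1$, Jensen's inequality and the claim with $i=j-1$ bound the remaining contribution by $(B_{j-1}(k)/m)^\theta$. ∎

**Proposition A.6** *(Optimal trade-off.) Let $m\to\infty$, and let the integer $k$ depend on $m$.*

1. *If $j\ge1$ is fixed, $k\ge jm^{1/j}$ and $k^{j-1}=o(m)$, then $A_m(k)\to c^j$.*
2. *If $k/\ln m\to\infty$ and $\ln k=o(\ln m)$, then $\ln A_m(k)\sim(\ln c)(\ln m)/\ln(k/\ln m)$.*
3. *If the mean number of comparisons of a search, for uniform $\mu$, is $m^{o(1)}$, then its accuracy tends to zero. This applies to the BOS search.*

*Assertions 1 and 2 also hold when $A_m(k)$ is defined with $A_{\min}$ in place of $A$.*

**Proof** The lower bounds below hold for $A_{\min}$ and the upper bounds for $A$, so both criteria are covered.

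*Assertion 1.* Proposition A.4 with $\beta=\lceil m^{1/j}\rceil$ gives the lower bound $c^j$. Since $B_{j-1}(k)=O(k^{j-1})=o(m)$, Proposition A.5 bounds the upper limit by $c_\varepsilon^{\,j}$. Let $\varepsilon\to0$.

*Assertion 2.* Put $L=\ln(k/\ln m)$, so that $L\to\infty$ and $L=o(\ln m)$. For $j=\lceil(\ln m)/L\rceil$ we have $m^{1/j}\le k/\ln m$, and eventually $j\le\ln m$. Thus $jm^{1/j}\le k$, and Proposition A.4 gives the lower bound $c^j$.

For the upper bound, fix $\delta\in(0,1)$ and take $j=\lfloor(1-\delta)(\ln m)/L\rfloor$. Eventually $1\le j\le k$, so $B_{j-1}(k)\le(2ek/j)^j$. Since $\ln(2ek/j)=L+\ln L+O(1)$,
$$B_{j-1}(k)/m\le m^{-\delta+o(1)}.$$
On the other hand, $c_\varepsilon^{\,j}=m^{-o(1)}$. Proposition A.5 thus gives $A_m(k)\le(1+o(1))\,c_\varepsilon^{\,j}$. Take logarithms, and then let $\delta$ and $\varepsilon$ tend to zero.

*Assertion 3.* Fix $j$ and take $k=\lfloor m^{1/j}\rfloor$. By Markov's inequality, $\mathrm P(N>k)\to0$. By Proposition A.5, the upper limit of the accuracy is at most $c_\varepsilon^{\,j}$, where $c_\varepsilon<1$ and $j$ is arbitrary.

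In the BOS search, with conditional probability at least $1/2$, all parts created by a comparison have relative size at most $3/4$. Its mean number of comparisons is therefore $O(\ln m)$. ∎

**Proposition A.7** *(Losses growing at most linearly.) Suppose that $\ell(0)=0$, that $\ell$ is nondecreasing, and that $\ell(d)/d$ is nonincreasing for $d\ge1$. Put $\Lambda_n=\ell(1)+\dots+\ell(n)$, with $\Lambda_0=0$, and define*
$$U_0=0,\qquad U_n=\Big(1-\frac rn\Big)U_{n-1}+\frac rn\,\Lambda_{n-1}.\tag{8}$$
*Every search satisfies $R_\ell\ge U_m/m$, and sequential search satisfies $R_\ell\le U_m/m+\ell(1)r/\pi$.*

**Proof** *The increments of $U$.* Put
$$\varphi_n=U_{n+1}-U_n=\frac{r(\Lambda_n-U_n)}{n+1}.$$
Then $\varphi_0=0$ and $(n+1)\varphi_n=(n-r)\varphi_{n-1}+r\ell(n)$ for $n\ge1$. So $\varphi_n\ge0$ and $U_n\ge0$, and consequently $\varphi_n\le r\ell(n+1)$.

We claim that $\psi_n=\varphi_n/n$ is nonincreasing for $n\ge1$. Put
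$$v_n=\frac{(n-r)(n-1)}{n(n+1)}\in[0,1),\qquad\tau_n=\frac{r\,\ell(n)/n}{2+r-r/n}.$$
The recursion for $\varphi_n$ reads $\psi_1=\tau_1$ and $\psi_n=v_n\psi_{n-1}+(1-v_n)\tau_n$ for $n\ge2$. The sequence $\tau_n$ is nonincreasing. Induction therefore gives $\tau_n\le\psi_n\le\psi_{n-1}$, which proves the claim.

*Lower bound.* For a deterministic search on $n$ categories, put $G(T)=nR_\ell(T)$. We prove $G(T)\ge U_n$ by induction, both sides being zero for $n\le1$. Let $n\ge2$, and let the first split be $(a,b)$. By symmetry, assume $a\le b$, so that $b\ge1$.

Consider a category $\mu$ of the left part, at distance $d$ from the break point. The break point is retained with probability $r/n$, and the loss is then $\ell(d)$. The right part is retained with probability $rb/n$, and the loss is then at least $\ell(d+1)$. This last statement also holds, with $d=0$, when $\mu$ is the break point. Summed over $\mu$, these errors contribute at least
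$$\frac rn\,(\Lambda_a+b\Lambda_{a+1})=\frac rn\big[(b+1)\Lambda_a+b\,\ell(a+1)\big].$$
Correct retention of the left part contributes at least $(1-r(b+1)/n)\,U_a$. By the definition of $\varphi_a$ and the bound $r\ell(a+1)\ge\varphi_a$, the two contributions total at least
$$U_a+\frac{(a+1)(b+1)+b}{n}\,\varphi_a.$$
Adding the symmetric terms,
$$G(T)\ge U_a+U_b+\frac{[(a+1)(b+1)+b]\,\varphi_a+[(a+1)(b+1)+a]\,\varphi_b}{n}.\tag{9}$$

By the claim, $\varphi_i\ge i\psi_b$ for $i\le b$, and $\varphi_i\le i\psi_b$ for $i\ge b$. So the fraction in (9) is at least
$$\psi_b\,\frac{(a+1)(b+1)(a+b)+2ab}{n}=\psi_b\Big(ab+a+b+\frac{ab}n\Big),$$
whereas
$$U_n-U_a-U_b=\sum_{i=b}^{a+b}\varphi_i-\sum_{i=0}^{a-1}\varphi_i\le\psi_b\,(ab+a+b).$$
Hence $G(T)\ge U_n$.

*Sequential search.* Its total loss satisfies
$$G_n=\Big(1-\frac rn\Big)G_{n-1}+\frac rn\,\Lambda_{n-1}+\omega_n,\tag{10}$$
where $\omega_n$ is the expected loss when $\mu$ is the lowest of $n$ categories. In that case every perfect comparison ends the search, so $\mathrm P(X-\mu\ge d)\le r^d$. Since $\ell(d)\le d\,\ell(1)$, we get $\omega_n\le\ell(1)r/\pi$. Comparing (10) with (8) gives $G_m\le U_m+m\,\ell(1)r/\pi$. ∎

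**Proposition A.8** *(Power losses.) Let $\ell(d)=d^\gamma$ with $\gamma>0$. Let $\xi$ be uniform on $[0,1]$, and let $Y=\sum_{i\ge1}2^{-i}Z_i$, where the $Z_i$ are Bernoulli variables of parameter $r/2$, independent of each other and of $\xi$. As $m\to\infty$,*
$$\frac{R_\ell(\text{sequential})}{m^\gamma}\to\frac{r}{(1+\gamma)(1+\gamma+r)},\qquad\frac{R_\ell(\text{bisection})}{m^\gamma}\to\frac{r\,\mathrm E[(\xi+Y)^\gamma]}{2^{\gamma+1}-2+r}.$$
*The ratio of the second limit to the first equals $2-\pi$ for $\gamma=1$. For each $\gamma>1$, it is less than 1 when $\pi$ is close enough to 1.*

**Proof** Recursion (10) holds for any loss, and the geometric tail bound shows that $\omega_n$ is bounded. Thus
$$G_m=\sum_{n=1}^m\frac rn\,\Lambda_{n-1}\prod_{i=n+1}^m\Big(1-\frac ri\Big)+O(m).$$
Since $(1-1/i)^r\le1-r/i\le(1+1/i)^{-r}$, the product lies between $(n/m)^r$ and $((n+1)/(m+1))^r$. Also $\Lambda_{n-1}\sim n^{1+\gamma}/(1+\gamma)$. A Riemann sum gives
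$$\frac{G_m}{m^{1+\gamma}}\to\frac r{1+\gamma}\int_0^1u^{\gamma+r}\,du,$$
which is the first limit.

Let $\rho_m\in[0,1]$ be the risk of bisection divided by $m^\gamma$. Let $y$ be the first break point, and let $a,b=m/2+O(1)$ be the sizes of the two halves. For uniform $\mu$, the events that $\mu=y$ and that $\{y\}$ is retained have probability $O(1/m)$. The wrong half is retained with probability $r/2+o(1)$.

Given that a specified half is wrongly retained, $\mu$ is uniform in the other half and $X$ is independent of $\mu$. Each of any fixed number of subsequent comparisons then retains the half farther from $y$ with conditional probability $r/2+o(1)$, and the nearer half with conditional probability $1-r/2+o(1)$. Hence $(2|\mu-y|/m,\ 2|X-y|/m)$ converges in distribution to $(\xi,Y)$. It follows that
$$\rho_m=2^{-\gamma}\Big[\Big(1-\frac r2\Big)\frac{\rho_a+\rho_b}2+\frac r2\,\mathrm E[(\xi+Y)^\gamma]\Big]+o(1).$$
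Taking upper and lower limits gives the second limit.

For $\gamma=1$, we have $\mathrm E[\xi+Y]=(1+r)/2$, so the ratio is $1+r=2-\pi$. As $r\to0$, $\mathrm E[(\xi+Y)^\gamma]\to1/(1+\gamma)$, and the ratio tends to $(1+\gamma)/(2^{\gamma+1}-2)$. This is less than 1 for $\gamma>1$. ∎

**Proposition A.9** *(The sequential distribution.) For $0\le\pi\le1$, sequential search has distribution (2), which is uniform for $\pi=0$ and a Dirac mass at $\mu$ for $\pi=1$. For $0<\pi<1$, the probabilities increase strictly up to $\mu$ and decrease strictly after it, $(\mu,\pi)$ is identifiable, and the log-likelihood is concave in $\pi$ for each $\mu$. The accuracy is at least $c$.*

**Proof** When the break point is $x$, there remain $n=m-x+1$ categories, and the search stops at $x$ with probability $\eta_x$. This gives (2) and the two extreme cases.

Let $0<\pi<1$. The ratio of the probabilities of $x+1$ and $x$ is $(1-\eta_x)\eta_{x+1}/\eta_x$. For $x<\mu$ it is at least $(n-r)/(n-1)>1$. For $\mu\le x<m$ it equals
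$$r\,\frac{\pi(n-1)+r}{\pi n+r}<1.$$
So the distribution determines $\mu$ as its unique mode. It then determines $\pi$, because
$$\mathrm p_{\rm seq}(\mu;\mu,\pi)=w\Big(\frac1{m-\mu+1}\Big)\prod_{i=m-\mu+2}^m\Big(1-\frac ri\Big)$$
is strictly increasing in $\pi$. Each probability in (2) is a product of positive affine functions of $\pi$, which proves concavity of the log-likelihood.

Finally, $H\ge cn$ holds for $n=1$. By (3) and induction, for $n\ge2$,
$$H\ge\pi+(1-r/n)\,c(n-1)\ge\pi+c(n-1-r)=cn.\qquad∎$$
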